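# The Limits of Weak Strategy-Proofness in Random Assignment with Submodular Constraints on Goods

Claude

*Autonomous unpublished manuscript*

Fujishige, Sano, and Zhan extended the probabilistic serial (PS) mechanism to markets whose available supplies are the integral bases of a polymatroid. Their mechanism is ordinally efficient and normalized envy-free, and they proved it weakly strategy-proof for matroids and unit demands.

We ask how far these three properties can be extended, by PS or by any other mechanism. Let $r$ be the rank, let $d(i)$ be the demand of agent $i\in N$, and assume $|N|\ge2$ and $r\le d(N)$. We prove the following.

1. For every matroid, a mechanism with the three properties exists if and only if $(r-1)\max_i d(i)<d(N)$, and then PS is one. The result extends to any family of proper coalitions containing the singletons, with the largest coalition demand in place of $\max_i d(i)$. The sufficiency holds for all integral polymatroids.
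2. For integral polymatroids on $m\ge 3$ goods, a deterministic algorithm needs $2^{m-3}$ rank queries in the worst case to decide whether such a mechanism exists. This holds already for two agents with equal demands.
3. Deciding whether a given PS solution is a weak Nash equilibrium is coNP-complete for two agents with equal demands and a single supply vector written in binary.

**Key Words and Phrases:** Random assignment, probabilistic serial mechanism, matroids, polymatroids, weak strategy-proofness, impossibility theorem, query complexity

## 1 INTRODUCTION

When indivisible goods are allocated by lottery, one would like the outcome to be efficient and fair, and the agents to have no clear reason to lie. For unit demands and a fixed set of goods, the probabilistic serial (PS) mechanism of Bogomolnaia and Moulin [4] achieves this: it is ordinally efficient, envy-free, and weakly strategy-proof. Kojima [8] showed that these properties can be incompatible when every agent receives several goods.

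Fujishige, Sano, and Zhan [7] let the mechanism choose the supply from the bases of a polymatroid. Their extended PS mechanism is always ordinally efficient and normalized envy-free. They proved weak strategy-proofness when demands are unit and the polymatroid is a matroid whose rank is the number of agents. For other markets they gave a sufficient condition for the PS solution to be a weak Nash equilibrium.

We determine limits on improving these two incentive results. Consider $n\ge2$ agents with demands $d(i)$ and an integral polymatroid of rank $r\le d(N)$.

1. If
$$(r-1)\max_{i\in N}d(i)<d(N),\tag{1}$$
then PS is strategy-proof even under lexicographic preferences (Theorem 5.2). If (1) fails, then on *every* matroid of rank $r$, *no* ordinally efficient and normalized envy-free mechanism is weakly strategy-proof (Theorem 6.5). Both statements extend to proper coalitions. For a matroid and equal demands, coalitions of up to $s<n$ agents can be deterred exactly when $s(r-1)<n$.
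2. For two agents with equal demands, the impossibility disappears when the matroid rank function is composed with a strictly concave, strictly increasing integer function vanishing at zero (Theorem 7.1). We combine this with the impossibility theorem to show that the existence question for polymatroids requires exponentially many rank queries (Theorem 7.2). We also give a polymatroid on which another mechanism has the three properties although PS does not (Theorem 7.3).
3. Unless P = NP, the sufficient condition in [7] for a weak Nash equilibrium cannot be improved to a characterization checkable in polynomial time, when supplies are written in binary (Theorem 7.4).

The main contribution is the impossibility in the first item. In the unconstrained case, inequality (1) already appears in a remark of Hurwitz about PS itself [11]. Section 4.3 discusses this and other earlier work.

Section 2 illustrates the ideas, and Sections 3 and 4 fix the model. Section 5 proves that (1) is sufficient, and Section 6 proves that it is necessary for matroids. Section 7 treats general polymatroids, and Section 8 concludes.

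## 2 MOTIVATION AND EXAMPLES

*Example 2.1.* Three agents with equal demands share one unit each of $a,b,c,z$, so each receives $4/3$ units in expectation. Agent 1 has the list $a\succ b\succ c\succ z$, and agents 2 and 3 have $b\succ c\succ z\succ a$. PS gives agent 1 the row $(1,0,0,\frac13)$. Since nobody competes for $a$, she can postpone it. Reporting $b\succ a\succ c\succ z$ gives her $(1,\frac13,0,0)$.

We might repair PS by giving her this row when she is truthful. Agents 2 and 3 then receive $(0,\frac13,\frac12,\frac12)$ each. But agent 2 can now report $b\succ c\succ a\succ z$, under which she would envy agent 1. Efficiency and envy-freeness then force the row $(0,\frac12,\frac12,\frac13)$ for her, which is an improvement. She gains by overstating her interest in a good that she does not receive.

Our lower bound rests on this conflict. With unequal demands the axioms no longer determine the rows, and further profiles are needed.

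*Example 2.2.* Two agents with demand 6 share goods $a,b,c$. If there are four units of each, Theorem 6.4 shows that the three properties are incompatible. Suppose instead that 12 units are supplied, with at most 5 of any one good and at most 9 of any two. Against the list $b\succ c\succ a$, an agent with list $a\succ b\succ c$ obtains $9/2$ units of $a$ from PS. If she postpones $a$ to eat $b$ first, she obtains only $7/2$. Theorem 7.1 shows that PS is weakly strategy-proof in this market.

## 3 DEFINITIONS AND PRELIMINARIES

We refer to [6] for the facts in this section. Let $E$ be a finite set. Write $x(X)=\sum_{e\in X}x(e)$, and let $\chi_e$ be the unit vector of $e\in E$.

A *polymatroid* $(E,\rho)$ is given by a nondecreasing submodular function $\rho:2^E\to\mathbb R$ with $\rho(\emptyset)=0$. Its *rank* is $r=\rho(E)$, which we assume positive. It is *integral* if $\rho$ is integer-valued, and it is a *matroid* if in addition $\rho(\{e\})\le1$ for all $e$. Put
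$$\mathrm P(\rho)=\{x\in\mathbb R^E\mid \forall X\subseteq E:\ x(X)\le\rho(X)\},\qquad \mathrm B(\rho)=\{x\in \mathrm P(\rho)\mid x(E)=r\}.$$
The members of $\mathrm B(\rho)$ are nonnegative and are called *bases*. A fixed supply vector $q$ corresponds to $\rho(X)=q(X)$, whose only base is $q$.

A set $X$ is *tight* for $x\in\mathrm P(\rho)$ if $x(X)=\rho(X)$. Unions and intersections of tight sets are tight. The largest tight set, $\operatorname{sat}(x)$, consists of the coordinates that cannot be increased within $\mathrm P(\rho)$.

**Lemma 3.1.** *If $U$ is not tight for a base $x$, then $x+\alpha(\chi_e-\chi_f)$ is a base for some $e\in U$, $f\notin U$, and $\alpha>0$.*

(Proof) The set $U$ is not a union of tight sets. Hence, for some $e\in U$, the smallest tight set containing $e$ has an element $f\notin U$. Every tight set containing $e$ contains $f$, so a small $\alpha$ works. $\square$

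We say that $\rho$ has a *free minor of size $\ell$* if there are disjoint $Y,T\subseteq E$ and $\gamma>0$ such that $|T|=\ell$ and
$$\rho(Y\cup Z)=\rho(Y)+\gamma|Z|\qquad(\forall Z\subseteq T).\tag{2}$$
A matroid has a free minor of every size $\ell\le r$: take $Y=\emptyset$ and an independent set $T$.

## 4 DESCRIPTION OF THE PROBLEM

### 4.1 The model and the axioms

We use the model of [7]. The agents form a set $N=\{1,\dots,n\}$ with $n\ge2$ and have positive integer demands $d(i)$. The goods form an integral polymatroid $(E,\rho)$ with $r\le d(N)$. The *weight* of agent $i$ is $w(i)=d(i)/d(N)$.

An *expected allocation* is a nonnegative $N\times E$ matrix $P$ whose rows satisfy $P_i(E)\le d(i)$ and $x_P:=\sum_iP_i\in\mathrm B(\rho)$. These matrices are exactly the expectations of lotteries over feasible integral allocations [7, Corollary 4.2]. We write $\pi_i=P_i/w(i)$ for the *normalized row* of $i$.

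Agent $i$ has a strict preference list $L^i$, also written $\succ_i$. A *top set* of the list is an initial segment of it. A row $p$ *sd-dominates* a row $q$ if $p\neq q$ and $p(U)\ge q(U)$ for every top set $U$. It is *lexicographically better* than $q$ if it is larger at the most preferred good where they differ. The first relation implies the second.

An expected allocation is *ordinally efficient* if no other one gives every agent the same row or an sd-dominating row. It is *normalized envy-free* if

**(F)** $\pi_i(U)\ge\pi_j(U)$ for all $i,j\in N$ and every top set $U$ of $L^i$.

Under (F), two agents have equal normalized shares of any common top set. Averaging over $j$ also gives
$$P_i(U)\ge w(i)\,x_P(U)\quad\text{for every top set $U$ of $L^i$},\qquad P_i(E)=w(i)\,r.\tag{3}$$
Ordinal efficiency excludes profitable trades between two agents:

**(T)** If $e\succ_i f$ and $f\succ_j e$, then $P(i,f)=0$ or $P(j,e)=0$.

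For fixed $\rho$ and $d$, a *mechanism* maps each profile of lists to an expected allocation. We call it *admissible* if its output is always ordinally efficient and normalized envy-free for the reported profile.

Let $C\subseteq N$ be a nonempty coalition.

- A mechanism is *weakly strategy-proof for $C$* if, at every profile, no joint misreport by $C$ gives every member a row that sd-dominates her truthful row.
- A misreport is *lexicographically profitable* if it changes the row of some member, and every member whose row changes is lexicographically better off. A mechanism with no such misreport is *lexicographically strategy-proof for $C$*.

The second property implies the first. When no coalition is mentioned, we mean all singletons. The output at a given profile is a *weak Nash equilibrium* if no single agent can obtain an sd-dominating row by misreporting.

### 4.2 The extended PS mechanism

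Time runs from $0$ to $r$. Let $x_t$ be the vector eaten by time $t$, and put $S_t=\operatorname{sat}(x_t)$. At time $t<r$, each agent $i$ eats her best reported good outside $S_t$ at rate $w(i)$. The amounts eaten form the output $P$. Up to the time scale, this is Algorithm 1 of [7], and it is admissible by [7, Theorems 5.1 and 5.2].

The sets $S_t$ increase with $t$, and each is tight for $x_P$. Let $t(e)$ be the time at which $e$ enters $S_t$. For nonempty $U\subseteq E$,
$$P_i(U)\le w(i)\max_{e\in U}t(e),\tag{4}$$
with equality if $U$ is a top set of the list reported by $i$.

### 4.3 Remarks on earlier work

(a) Kojima [8] proved the incompatibility of the three properties for multi-unit demands. Aziz [1] replaced envy-freeness by anonymity and neutrality. In both, all agents receive the same integral number of goods, at least two. Bojko [5] has a related impossibility for nonintegral quotas, and Aziz [1] and Zhang [12] have impossibilities for coalitions. The case $k=2$ of our proof of Theorem 6.4 is essentially the known two-agent argument. Padding lists with commonly ranked goods and cloning agents, as in Lemma 6.1, also occur in [1].

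(b) For a single base with supplies $0<q_1\le q_2\le\cdots$, Schulman and Vazirani [11] proved that PS is lexicographically strategy-proof for $C$ when $w(C)r\le q_1$. They record an observation of Hurwitz that agent $i$ can manipulate PS when $w(i)(r-q_2)\ge q_1$, and they suggest that this bound is tight. Section 5 develops their comparison of saturation times, which goes back to [4]. Adapting their results to polymatroids was left open in [7, footnote 8].

(c) For a single base and equal demands, Saban and Sethuraman [10] characterized when efficiency, envy-freeness, and strategy-proofness are compatible under *lexicographic* preferences. In their setting, PS has these properties whenever any mechanism does. Their incentive axiom is stronger than weak strategy-proofness, so their impossibility does not give ours. Indeed, Theorem 7.3 shows that their equivalence fails for the axioms of [7].

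(d) Nguyen [9] gives upper and lower bounds on large-market incentives under polymatroid constraints, for an agent with a given utility function. Aziz et al. [2] proved that verifying an expected-utility Nash equilibrium of PS is coNP-complete when the number of agents is unbounded. With one unit of each good, lexicographic best responses can be found in polynomial time [3].

## 5 STRATEGY-PROOFNESS BELOW THE THRESHOLD

We first show that a profitable misreport must postpone goods that only the coalition consumes. A bar marks the objects of the PS run under the misreport. Let $\bar\lambda$ be the first positive time at which a good becomes saturated in that run.

**Lemma 5.1.** *Suppose that $C$ has a lexicographically profitable misreport under PS. Then there are disjoint sets $X,A\subseteq E$ such that:*

- *(a) $P$ and $\bar P$ agree on the columns in $A$, and these columns vanish outside $C$;*
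- *(b) $x_P(A)=\rho(X\cup A)-\rho(X)>0$;*
- *(c) under the misreport, no good of $A$ is eaten before $\bar\lambda$, and hence $x_P(A)\le w(C)(r-\bar\lambda)$.*

(Proof) Call $e$ *delayed* if $\bar t(e)>t(e)$. We first observe the following.

($*$) If $i\in C$ and a top set $U$ of her true list contains no delayed good, then $\bar P_i$ and $P_i$ agree on $U$.

Indeed, (4) gives $\bar P_i(U')\le P_i(U')$ for every top set $U'\subseteq U$. A first difference inside $U$ would therefore make $i$ lexicographically worse off.

Since some member's row changes, some good is delayed. Let $\tau$ be the least value of $t(e)$ over delayed goods. Put
$$S=S_\tau,\qquad X=\bar S_\tau,\qquad A=S\setminus X.$$
Then $A\ne\emptyset$, and $t(e)=\tau<\bar t(e)$ for all $e\in A$.

Let $e\in A$ and $P(i,e)>0$. In the truthful run, every good that $i$ prefers to $e$ is saturated before $\tau$, so none of them is delayed. If $i\in C$, then ($*$) and profitability give $\bar P(i,e)\ge P(i,e)$. If $i\notin C$, then under the misreport she starts eating $e$ no later and stops strictly later, so $\bar P(i,e)>P(i,e)$. Thus $\bar P\ge P$ on the columns in $A$.

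On the other hand, $S$ is tight for $x_P$ and $X$ is tight for $x_{\bar P}$. By submodularity,
$$x_P(A)\ \ge\ \rho(S)-\rho(S\cap X)\ \ge\ \rho(X\cup A)-\rho(X)\ \ge\ x_{\bar P}(A).$$
Hence equality holds throughout. This proves (a) and the equation in (b). The value in (b) is positive, because otherwise $X\cup A$ would be tight for $\bar x_\tau$, contrary to the maximality of $X$.

Finally, suppose that agent $i$ eats $e\in A$ before $\bar\lambda$ under the misreport. She then eats it from time $0$ until $\bar t(e)$. So $\bar P(i,e)>w(i)\tau\ge P(i,e)$, contradicting (a). This proves (c). $\square$

**Theorem 5.2.** *For every integral polymatroid, PS is lexicographically strategy-proof for each coalition $C$ with $(r-1)d(C)<d(N)$.*

(Proof) Suppose that $C$ has a profitable misreport. By Lemma 5.1(b) and integrality, $x_P(A)\ge1$. The set $\bar S_{\bar\lambda}$ has positive rank and is tight at time $\bar\lambda$, so $\bar\lambda\ge1$. Now (c) gives $1\le w(C)(r-1)$, a contradiction. $\square$

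In particular, PS is weakly strategy-proof for unit demands on every integral polymatroid with $r\le n$.

The lemma has two further consequences. First, the PS solution is a weak Nash equilibrium whenever, for each agent, the goods that only she receives have total amount less than one. Theorem 6.3 of [7] requires this amount to be zero.

Second, the lemma does not use integrality. For a single real base with $0<q_1\le q_2\le\cdots$, it gives $q_a\le w(C)(r-q_z)$, where $a\in A$ and $z\notin A$ is a good exhausted at $\bar\lambda$. The least value of $q_a/(r-q_z)$ over $a\ne z$ is $q_1/(r-q_2)$. Thus Hurwitz's bound is tight when the whole supply is allocated.

## 6 THE LOWER BOUND FOR ALL MECHANISMS

### 6.1 Reduction to unit supplies

Fix positive weights with sum one. A *rule* on a set $T$ of goods maps each profile of lists on $T$ to a nonnegative matrix that has unit column sums and satisfies (F) and (T).

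A *coalition family* is a family $\mathcal C$ of nonempty proper subsets of $N$ containing all singletons. Put $\Delta=\max_{C\in\mathcal C}d(C)$.

**Lemma 6.1.** *Suppose that $\rho$ has a free minor of size $\ell$, and that some admissible mechanism is weakly strategy-proof for all $C\in\mathcal C$. Then there is a weakly strategy-proof rule on $\ell$ goods for at least two agents, whose largest weight is $\Delta/d(N)$.*

(Proof) Take $Y,T,\gamma$ as in (2). Consider the profiles in which everyone ranks $Y$ first, then $T$, and then the remaining goods, with fixed common orders outside $T$.

Every top set $U$ common to all agents is tight for $x_P$. Otherwise, Lemma 3.1 lets an agent holding some $f\notin U$ replace part of it by some $e\in U$, contrary to efficiency. By (F), $P_i(U)=w(i)\rho(U)$ for all $i$. Hence the entries outside $T$ are the same at all these profiles.

Since $Y$ and $Y\cup T$ are tight, (2) gives $x_P(e)=\gamma$ for each $e\in T$. The columns in $T$, divided by $\gamma$, therefore define a rule. It is weakly strategy-proof for all $C\in\mathcal C$.

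Now choose $C\in\mathcal C$ with $d(C)=\Delta$, and restrict attention to profiles where its members report the same list. They have equal normalized rows by (F). Replace them by one agent of weight $w(C)$ who receives the sum of their rows. This preserves (F), (T), and weak strategy-proofness. At least one other agent remains, and none is heavier. $\square$

### 6.2 Lemmas

Let agent 1 have the largest weight, denoted by $\omega<1$. Put
$$k=\lceil1/\omega\rceil\ge2,\qquad \theta=\omega k-1\in[0,\omega).$$
Consider a weakly strategy-proof rule on the $k+1$ goods $\{a,z\}\cup D$, where $|D|=k-1$. Fix an order of $D$, with first element $b$ and last element $c$. Thus $b=c$ exactly when $k=2$. Every normalized row has total $k+1$, and agent 1 receives $1+\omega+\theta$ in total.

The first lemma shows what agent 1 must be given to stop her from postponing $a$.

**Lemma 6.2.** *Suppose that agent 1 ranks $a$ first and all other agents rank $a$ last.*

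- *(a) We have $P(1,a)=1$.*
- *(b) Suppose also that agent 1 ranks $b$ second and $z$ last. Let $v$ be the total weight of the agents who rank $b$ first. If $\omega/(\omega+v)\le\omega+\theta$, then $P_1(D)\ge\omega$.*

(Proof) If another agent holds some of $a$, then by (T) agent 1 holds no good that she ranks below $a$. Her total exceeds one, so (a) follows.

For (b), let agent 1 interchange $a$ and $b$ in her report, and let $q$ be her new row. By (3), $q(b)\ge\omega$. All agents who now rank $b$ first have equal normalized shares of it, so
$$q(b)\le\frac{\omega}{\omega+v}\le\omega+\theta.$$
If $q(a)<1$, then by (T) she holds only $a$ and $b$, and her total is less than $1+\omega+\theta$. Hence $q(a)=1$.

Every true top set of agent 1, other than $\{a\}$ and the whole set, contains $\{a,b\}$ and lies in $\{a\}\cup D$. So if $P_1(D)<\omega$, the row $q$ sd-dominates $P_1$. This is impossible. $\square$

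The second lemma shows that one other agent can reduce this share of $D$ to $\theta$.

**Lemma 6.3.** *Suppose that the lists have the form*
$$L^1:\ a\succ D\succ z,\qquad L^2:\ D\succ a\succ z,\qquad L^j:\ D\succ z\succ a\quad(j\ge3),$$
*where each agent may order $D$ arbitrarily. Then $P(1,a)=1$ and $P_1(D)=\theta$. Moreover, $\pi_j(D)=k$ and $\pi_j(z)=1$ for all $j\ge2$.*

(Proof) Put $U=D\cup\{a\}$. If $P(1,a)<1$, then (T) gives $P_1(D)=0$. Thus $P_1(U)<1\le\omega k$, contradicting (3). So agent 1 holds all of $a$.

The set $U$ is a top set for agents 1 and 2, and $D$ is a top set for all $j\ge2$. Therefore
$$\pi_1(U)=\pi_2(U)=\pi_2(D)=\pi_j(D)=\pi_j(U)\qquad(j\ge2).$$
The weighted average of the numbers $\pi_i(U)$ is $|U|=k$, so all of them equal $k$. The assertions follow. $\square$

### 6.3 The impossibility theorem

**Theorem 6.4.** *Let $\mathcal C$ be a coalition family. If $\rho$ has a free minor of size $\lceil d(N)/\Delta\rceil+1$, then no admissible mechanism is weakly strategy-proof for all $C\in\mathcal C$.*

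(Proof) By Lemma 6.1, it suffices to show that the rule of Section 6.2 cannot exist. In the lists below, subsets of $D$ appear in the fixed order. We distinguish two cases.

*Case (I): $k=2$ or $\theta\ge\omega/2$.*

Agent 1 is heaviest, so there are at least $k$ agents. We may therefore choose agent 2 with $w(2)\le1/k$. Let $P$ be the output at
$$L^1:\ a\succ D\succ z,\qquad L^2:\ c\succ z\succ D\setminus\{c\}\succ a,\qquad L^j:\ D\succ z\succ a\quad(j\ge3).$$

We check the hypothesis of Lemma 6.2(b). If $k=2$, then $\omega+v=1$. If $k\ge3$, then $\omega+v=1-w(2)\ge2/3$, so $\omega/(\omega+v)\le3\omega/2\le\omega+\theta$. In both cases the lemma gives $P_1(D)\ge\omega>\theta$.

By (F), $\pi_j(D)\ge\pi_2(D)\ge\pi_2(c)$ for all $j\ge2$. Hence
$$(1-\omega)\pi_2(c)\le\sum_{j\ge2}P_j(D)<k-1-\theta=(1-\omega)k,$$
and so $\pi_2(c)<k$.

Let agent 2 report $c\succ D\setminus\{c\}\succ a\succ z$, with output $\bar P$. Lemma 6.3 gives $\bar\pi_2(D)=k$ and $\bar\pi_2(z)=1$. All other agents rank $c$ last within $D$. If agent 2 held a good of $D\setminus\{c\}$, then by (T) she would also hold all of $c$. This is impossible, since $\bar P_2(D)=w(2)k\le1$.

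Thus $\bar\pi_2(c)=k$. Agent 2 now has more of her best good, and her whole row lies on her two best goods. So $\bar P_2$ sd-dominates $P_2$, a contradiction.

*Case (II): $k\ge3$ and $\theta<\omega/2$.*

Put $M=D\setminus\{b,c\}$, which may be empty. Give every agent $j\ge2$ the true list $D\succ z\succ a$. Consider two lists for agent 1:
$$L:\ a\succ b\succ c\succ M\succ z,\qquad L':\ a\succ c\succ b\succ M\succ z.$$
Let $p$ and $p'$ be her rows under $L$ and $L'$ when the others are truthful. Let $q$ and $q'$ be the corresponding rows when agent 2 instead reports $D\succ a\succ z$. By Lemmas 6.2 and 6.3, all four rows contain the whole of $a$, and
$$p(D)\ge\omega,\qquad q(D)=q'(D)=\theta.\tag{5}$$

In none of the four rows does agent 1 hold a good of $D$ that she ranks below $c$. Otherwise (T) would give her all of $c$ as well as all of $a$. But $\omega<1/2$, so her total $1+\omega+\theta$ is less than two. Thus, within $D$, the rows $p,q$ are supported on $\{b,c\}$ and the rows $p',q'$ on $\{c\}$.

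In all four profiles, each initial segment $U$ of $D$ is a top set for every $j\ge2$. So if agent 1 has row $y$, agent 2 receives
$$\frac{w(2)}{1-\omega}\bigl(|U|-y(U)\bigr)\tag{6}$$
from $U$. Outside $D$ she receives only $z$.

We now apply weak strategy-proofness for agent 2, using (5) and (6). Under $L'$, her misreport would yield an sd-dominating row if $p'(c)>\theta$. Hence $p'(c)\le\theta$. Under $L$, we have $p(D)>q(D)$, so her misreport would yield an sd-dominating row if $p(b)\ge q(b)$. Hence $p(b)<q(b)\le\theta$. It follows that
$$p(c)=p(D)-p(b)>\omega-\theta>\theta\ge p'(c).$$
The row $p'$ is supported on $\{a,c,z\}$, so $p$ sd-dominates $p'$ with respect to $L'$. Agent 1 with true list $L'$ therefore gains by reporting $L$, a contradiction. $\square$

**Theorem 6.5.** *Let $(E,\rho)$ be a matroid of rank $r\le d(N)$, let $n\ge2$, and let $\mathcal C$ be a coalition family. The following are equivalent.*

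- *(a) Some admissible mechanism is weakly strategy-proof for all $C\in\mathcal C$.*
- *(b) PS is lexicographically strategy-proof for all $C\in\mathcal C$.*
- *(c) $(r-1)\max_{C\in\mathcal C}d(C)<d(N)$.*

(Proof) Theorem 5.2 shows that (c) implies (b). Since PS is admissible, (b) implies (a). If (c) fails, then $\lceil d(N)/\Delta\rceil+1\le r$. The matroid has a free minor of this size, so (a) fails by Theorem 6.4. $\square$

For individual agents with equal demands, the condition is $r\le n$. Thus the case $r=n$ treated in [7, Theorem 6.5] lies exactly on the boundary. Once the rank is $n+1$, no choice of matroid, equal demands, or mechanism retains the three properties.

## 7 GENERAL POLYMATROIDS

### 7.1 Strictly concave supplies

Let $(E,\sigma)$ be a matroid. Let $g$ be an integer-valued function with $g(0)=0$ whose increments $\gamma_j=g(j)-g(j-1)$ satisfy
$$\gamma_1>\gamma_2>\cdots>\gamma_{\sigma(E)}>0.$$
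A nondecreasing concave function of a nondecreasing submodular function is submodular. Hence $\rho=g\circ\sigma$ defines an integral polymatroid.

**Theorem 7.1.** *For two agents with equal demands, PS is lexicographically strategy-proof on $(E,g\circ\sigma)$.*

(Proof) Say that a run *reaches* a flat $F$ of $\sigma$ when the current vector $x$ is supported on $F$ and $x(F)=\rho(F)$. At that moment $\operatorname{sat}(x)=F$. Every run starts at the closure of $\emptyset$.

At such a moment, let $y\ge0$ be supported outside $F$. By the tightness of $F$ and submodularity, $x+y\in\mathrm P(\rho)$ if and only if
$$y(X)\le\rho(F\cup X)-\rho(F)\qquad(\forall X\subseteq E\setminus F).$$
Put $j=\sigma(F)$, and suppose that the agents next choose $e_1,e_2\notin F$. There are two possibilities.

- (i) If $\sigma(F\cup\{e_1,e_2\})=j+1$, each agent eats $\gamma_{j+1}/2$.
- (ii) Otherwise each eats $(\gamma_{j+1}+\gamma_{j+2})/2$, which is less than the bound $\gamma_{j+1}$ on a single good.

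In both cases the run then reaches the closure of $F\cup\{e_1,e_2\}$. Thus it proceeds in rounds.

Suppose that a misreport changes the row of agent 1. Consider the first round in which she does not choose her true best available good $a$, and let $F$ be the flat at its start. All goods that she prefers to $a$ lie in $F$, so her amounts of them are unchanged.

If the truthful round is of type (i), then $a$ lies in the closure of $F\cup\{e_2\}$. Under the misreport it is saturated in this round, and she receives none of it. If the truthful round is of type (ii), she can eat $a$ in at most one later round. That round gives her less than $(\gamma_{j+1}+\gamma_{j+2})/2$, since the increments strictly decrease. In either case she is lexicographically worse off. $\square$

For $g(j)=Kj-j^2$ with a large integer $K$, the function $\rho/K$ is arbitrarily close to $\sigma$. So, up to scale, an arbitrarily small change of the constraints removes the impossibility for two agents with equal demands.

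### 7.2 An exponential lower bound

For a matroid, the single value $\rho(E)$ and the demands decide whether the three properties are compatible. For a polymatroid, one eighth of all values of $\rho$ may be needed.

**Theorem 7.2.** *Consider two agents with equal demands and an integral polymatroid on $m\ge3$ goods. Deciding whether an admissible, weakly strategy-proof mechanism exists requires, in the worst case:*

- *(a) at least $2^{m-3}$ rank queries for a deterministic algorithm;*
- *(b) at least $2^{m-3}/3$ expected queries for a randomized algorithm with error probability at most $1/3$.*

*When the rank function is given by a circuit, the problem is coNP-hard.*

(Proof) Let $d=(m^2,m^2)$ and $\rho_0(X)=|X|(2m-|X|)$. The increments $2m-2j+1$ are positive and strictly decreasing. By Theorem 7.1, $\rho_0$ is a yes-instance.

Fix $T\subseteq E$ with $|T|=3$. For $Y\subseteq E\setminus T$ put
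$$\Lambda_Y=\{Y\cup Z\mid \emptyset\ne Z\subsetneq T\}.$$
Let $\mathcal Y$ be a family of subsets of $E\setminus T$, any two of which have symmetric difference of size at least three. Obtain $\rho_{\mathcal Y}$ by lowering $\rho_0$ by 2 on every set in $\bigcup_{Y\in\mathcal Y}\Lambda_Y$.

We check that $\rho_{\mathcal Y}$ is a polymatroid rank function. Neither $\emptyset$ nor $E$ is lowered. Every increment of $\rho_0$ leading to a proper subset of $E$ is at least 3, so monotonicity is preserved. For distinct $e,f\notin X$, the expression
$$\rho(X\cup\{e\})+\rho(X\cup\{f\})-\rho(X)-\rho(X\cup\{e,f\})$$
equals 2 for $\rho_0$. It can become negative only if both $X\cup\{e\}$ and $X\cup\{f\}$ are lowered. These two sets then belong to the same $\Lambda_Y$, so $e,f\in T$. If $X\cap T=\emptyset$, then $X\cup\{e,f\}$ is also lowered. Otherwise $X$ is lowered. The expression therefore stays nonnegative, which proves submodularity.

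For $Y\in\mathcal Y$, direct calculation gives
$$\rho_{\mathcal Y}(Y\cup Z)=\rho_{\mathcal Y}(Y)+(2m-2|Y|-3)|Z|\qquad(\forall Z\subseteq T).$$
This is a free minor of size three. By Theorem 6.4, $\rho_{\mathcal Y}$ is a no-instance whenever $\mathcal Y\ne\emptyset$.

The $2^{m-3}$ families $\Lambda_Y$ are disjoint, and $\rho_{\{Y\}}$ differs from $\rho_0$ only on $\Lambda_Y$. On input $\rho_0$, a deterministic algorithm must therefore query each of these families. A randomized algorithm must query each with probability at least $1/3$. This proves (a) and (b).

Finally, given a Boolean formula, let $E\setminus T$ contain three goods for each variable. Represent an assignment by the union of the triples of its true variables, and let $\mathcal Y$ represent the satisfying assignments. A circuit for $\rho_{\mathcal Y}$ can be built in polynomial time. It is a yes-instance exactly when the formula is unsatisfiable. $\square$

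### 7.3 A market in which PS can be repaired

By Theorem 6.5, on a matroid PS has the three properties whenever any mechanism does. This fails for polymatroids, even those with a single base.

**Theorem 7.3.** *Let three agents with demand 4 share goods $a,b,c$ with supplies $3,3,6$. Then PS is not weakly strategy-proof, but some admissible mechanism is.*

(Proof) Write lists as words and rows in the order $(a,b,c)$. Against two reports $bca$, PS gives an agent the following rows.

| Report | $abc$, $acb$ | $bac$ | $bca$ | $cab$, $cba$ |
|---|---|---|---|---|
| Row | $(3,0,1)$ | $(3,1,0)$ | $(1,1,2)$ | $(1,0,3)$ |

So PS is manipulable at $(abc,bca,bca)$. Call this profile *exceptional*, together with its images under permutations of the agents and the interchange of $a$ and $b$.

We claim that PS is manipulable at no other profile. For a profitable individual misreport, Lemma 5.1 gives $3\le x_P(A)\le(12-\bar\lambda)/3$. Also $\bar\lambda\ge3$, so equality holds throughout. All three agents must then start with the same small good, say $b$, and $A=\{a\}$. The other two agents receive none of $a$, so they report $bca$. The manipulator obtains $(3,1,0)$. By the table, this is an improvement only if her true list is $abc$. This proves the claim.

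Define a mechanism that agrees with PS at all nonexceptional profiles. At $(abc,bca,bca)$ it outputs the rows
$$(3,1,0),\qquad(0,1,3),\qquad(0,1,3),$$
and it acts symmetrically at the other exceptional profiles. This output satisfies (F). A dominating allocation would have to give agent 1 all of $a$ and every agent at least one unit of $b$, which forces the same matrix. Hence the mechanism is admissible.

Two exceptional profiles differ in at least two lists. By symmetry, it remains to check individual moves between $(abc,bca,bca)$ and a nonexceptional profile.

Agent 1 cannot gain by leaving, since no row in the table sd-dominates $(3,1,0)$ under $abc$. By entering she obtains $(3,1,0)$, which PS already offers her through the report $bac$. By the claim, this is no gain.

For agent 2, the other reports give the following PS rows.

- Ranking $a$ first gives a positive amount of $a$.
- Reporting $bac$ gives $(\frac34,\frac32,\frac74)$.
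- Ranking $c$ first gives $(0,0,4)$.

None of these sd-dominates $(0,1,3)$ under $bca$, so she cannot gain by leaving. Each contains strictly more of the first good of its list than $(0,1,3)$ does, so she cannot gain by entering. The same holds for agent 3. $\square$

### 7.4 Recognizing weak Nash equilibria

**Theorem 7.4.** *For two agents with equal demands and a single integral base written in binary, deciding whether the PS solution at a given profile is a weak Nash equilibrium is coNP-complete.*

(Proof) A profitable misreport can be checked in polynomial time, so the problem is in coNP.

Take a SUBSET SUM instance with positive integers $s_1,\dots,s_h$, total $S$, and integer target $B$, where $0<B<S$. Create goods $e_j$ of supply $2s_j$, a good $z$ of supply $2B+2$, and a good $f$ of supply $2S-2B$. Both demands are $2S+1$. The lists are
$$L^1:\ e_1\succ\cdots\succ e_h\succ z\succ f,\qquad L^2:\ z\succ f\succ e_1\succ\cdots\succ e_h.$$
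Rescale time so that each agent eats at rate one.

Under truthful reports, agent 1 receives all of every $e_j$ and one unit of $f$. Agent 2 receives all of $z$ and fills her demand with $f$, which is her best possible row. A row of agent 1 sd-dominates her truthful row exactly when it contains all of every $e_j$ and a positive amount of $z$. Such a row has one unit of $z$ and $f$ together.

Suppose that a report gives her such a row. She cannot eat $f$ before $z$, since she would have to exhaust $f$ alone, and its supply is at least two. So she reaches $z$ at a time $2s$, where $s$ is a subset sum. She then receives $B+1-s$ units of $z$. This amount lies in $(0,1]$, so $s=B$.

Conversely, suppose that some subset has sum $B$. Agent 1 reports the corresponding goods, then $z$, then the remaining $e_j$, and finally $f$. She obtains one unit of $z$, which is exhausted at time $2B+1$. Agent 2 then eats $f$ until the final time $2S+1$, so agent 1 also obtains all of every $e_j$.

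Thus the PS solution is a weak Nash equilibrium exactly when the SUBSET SUM instance has no solution. $\square$

## 8 CONCLUDING REMARKS

We have established the following limits on the incentive results of [7].

1. On a matroid with $n\ge2$ and $r\le d(N)$, ordinal efficiency, normalized envy-freeness, and weak strategy-proofness are compatible exactly under (1). The same threshold governs coalition families (Theorem 6.5).
2. On integral polymatroids, (1) remains sufficient but is no longer necessary, and any exact test needs exponentially many rank queries in the worst case (Theorems 5.2, 7.1, and 7.2).
3. Recognizing weak Nash equilibria of PS is coNP-complete for two agents and a single base written in binary (Theorem 7.4).

Theorem 7.1 uses the fact that two agents with equal demands always change goods at the same time. We leave open whether, for three or more agents, every matroid can be approximated up to scale by polymatroids on which some mechanism has all three properties.
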